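# Dropout Variance, ReLU Mixtures, and a Short Proof of a Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the fast-rate generalization bound of Mou, Zhou, Gao and Wang (2018) for dropout training of ReLU networks with one hidden layer. Their proof estimates two offset Rademacher complexities, one for the networks and one for the dropout variance, and passes through a Gaussian comparison theorem. We give a short proof from one observation: the standard deviation of the dropout noise is itself an average of ReLU units. The loss and the variance can therefore be merged into one squared loss, and the whole bound follows from an estimate for a single unit. McDiarmid's inequality is the only result used without proof. The argument gives explicit constants and removes the additive $d/n$ term of the original theorem, where $d$ is the input dimension.

## 1. Introduction

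Dropout (Hinton et al., 2012) trains a randomly perturbed network and predicts with the unperturbed one. In generalized linear models the perturbation acts as a regularizer adapted to the data (Wager et al., 2013), and under a topic model it improves the rate of convergence (Wager et al., 2014). For neural networks, Wan et al. (2013) and Gao & Zhou (2016) obtained Rademacher bounds under norm constraints on the weights.

Mou et al. (2018) showed that one hidden layer needs no such constraints, if the population risk is compared with the perturbed training loss. Their main theorem (Theorem 8) concerns bounded networks with $d$ inputs and $p$ hidden units, trained on $n$ examples. With probability $1-\delta$, it bounds this gap by

$$O\left(\frac{p\,\mathbb E\kappa_n}{n}+\frac dn+\sqrt{\frac{\log(1/\delta)}{n}}\right),\tag{1}$$

where $\kappa_n\le d$ is an effective dimension of the sample, defined in Section 2. Later, Arora et al. (2020) bounded the gap to the unperturbed training loss in terms of the value of the dropout regularizer, at rate $n^{-1/2}$. That is a different statement, and we know of no proof of (1) besides the original.

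As described in their main text, the original proof has two branches. The first treats the network class. It moves from Rademacher to Gaussian averages, optimizes the output layer, and proves a contraction inequality for the resulting ratio by Gaussian comparison. The second branch treats the variance class, which is split into two further classes that are bounded coordinate by coordinate. This branch produces the term $d/n$.

In this paper we show that the variance class needs no separate analysis, and that the remaining branch needs no Gaussian comparison.

### 1.1. Our Contribution

The proof has three steps.

1. In Section 3, we bound the generalization error by a single offset complexity, that of the functions $h\pm\sqrt{V/2}$, where $V$ is the variance of the perturbed output (Theorem 1).

2. In Section 4, we write $\sqrt{V/2}$ as an average of ReLU units. The size of their weights is controlled by the dropout regularizer, with no dependence on $p$ or $d$ (Lemma 2).

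3. In Section 5, we apply one estimate for a single ReLU unit to both $h$ and $\sqrt{V/2}$. This gives (1) without the term $d/n$ (Theorem 3).

To our knowledge, the new idea is the combination of the first two steps. The tools are known:

- Symmetrization with an offset and the calculation for linear functions are from Liang et al. (2015). Mou et al. (2018) introduced the perturbation variance as the offset.
- Lemma 1 is the contraction principle of Ledoux & Talagrand (1991), with the proof of Meir & Zhang (2003).
- Reducing a network to one unit by homogeneity is standard (Neyshabur et al., 2015; Bach, 2017). Arora et al. (2020) do so for dropout, with the same Cauchy–Schwarz step as ours. The second-moment contraction behind Lemma 3 appears in Vardi et al. (2022).
- Writing a Euclidean norm as a Gaussian first moment is classical. Maurer (2016) uses it for vector contraction, and Bach (2017) relates averages of ReLU units to zonoids, of which ellipsoids are examples.

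## 2. Preliminaries

**Notation:** We write $[t]_+=\max\{t,0\}$, and $\rho_\beta(x)=[\beta^Tx]_+$ for the ReLU unit with weight $\beta$. The entry-wise product is $\circ$, the entry-wise square is $A^{\circ2}$, and the pseudo-inverse is $A^\dagger$. The examples $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, are i.i.d. with law $\mathcal P$ and empirical law $\mathcal P_n$. For independent uniform signs $\sigma_i$, put

$$G(f)\triangleq\frac1n\sum_{i=1}^n\sigma_if(z_i).$$

The offset Rademacher complexities of a class $\mathcal F$, at scale $c$ and with offset $V$, are

$$\hat{\mathcal R}_n(c\mathcal F,V)\triangleq\mathbb E_\sigma\sup_{f\in\mathcal F}\big\{cG(f)-\mathbb E_{\mathcal P_n}V(f,x)\big\},\qquad \mathcal R_n\triangleq\mathbb E\hat{\mathcal R}_n.$$

The geometry of the sample enters through

$$\bar S_n=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad \bar D_n=\frac1n\sum_{i=1}^n\operatorname{diag}\{x_i^{\circ2}\},\qquad \kappa_n\triangleq\operatorname{tr}\big((\bar S_n+\bar D_n)^\dagger\bar S_n\big),$$

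and the seminorm

$$\|\beta\|_n^2\triangleq\beta^T(\bar S_n+\bar D_n)\beta=\mathbb E_{\mathcal P_n}\big[(\beta^Tx)^2+\|\beta\circ x\|_2^2\big].$$

We use McDiarmid's inequality (1989) in the following form. Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is changed. Then $\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

### 2.1. Neural Networks and Dropout Training

The setting is that of Mou et al. (2018, Section 5). A network $h(x)=w^T[Wx]_+$ is identified with its parameters $w\in\mathbb R^p$ and $W\in\mathbb R^{p\times d}$. During training it is replaced by a random function $\psi h$, which has mean $h(x)$ and the idealized dropout variance

$$V_\psi(h,x)=\big\langle w^{\circ2},\,(Wx)^{\circ2}+W^{\circ2}x^{\circ2}\big\rangle.$$

Write $\ell_h(z)=(h(x)-y)^2$, $V_h(x)=V_\psi(h,x)$ and $\bar V_h=\mathbb E_{\mathcal P_n}V_h$. Since $\psi$ is unbiased, the generalization error is

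$$\varepsilon_{gen}(h)\triangleq\mathbb E_{\mathcal P}\ell_h-\mathbb E_{\mathcal P_n}\mathbb E_\psi(\psi h(x)-y)^2=\mathbb E_{\mathcal P}\ell_h-\mathbb E_{\mathcal P_n}(\ell_h+V_h).\tag{2}$$

Let $\mathcal H$ be any nonempty class of such networks satisfying, on the support of $\mathcal P$,

$$|h(x)|\le a,\qquad V_h(x)\le a^2,\qquad |y|\le a.\tag{3}$$

Nothing is assumed about the norms of weights or inputs. All suprema below can be restricted to countable dense sets of parameters, so they are measurable.

The first two conditions in (3) are stated by Mou et al. Bounded labels are implicit in their Theorem 2, which treats the squared loss as Lipschitz, and we let $a$ be a common bound. The constant in (1) must depend on the scale of the labels. Indeed, if $y$ is uniform on $\{0,M\}$ and $n$ is odd, the zero network has $\varepsilon_{gen}\ge M^2/(2n)$ with probability $1/2$.

Finally, let $b_j\in\mathbb R^d$ be the $j$-th row of $W$ multiplied by $|w_j|$. Then

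$$h=\sum_{j=1}^p\operatorname{sgn}(w_j)\rho_{b_j},\qquad V_h(x)=\sum_{j=1}^p\big[(b_j^Tx)^2+\|b_j\circ x\|_2^2\big],\qquad \bar V_h=\sum_{j=1}^p\|b_j\|_n^2.\tag{4}$$

## 3. Framework with a Single Offset Complexity

Half of the variance in (2) will serve as the offset. We merge the other half into the loss. Define $f_h^\pm\triangleq h\pm\sqrt{V_h/2}$, so that

$$\ell_h+\tfrac12V_h=\tfrac12(f_h^+-y)^2+\tfrac12(f_h^--y)^2.\tag{5}$$

Let $\mathcal F$ be the family of the functions $f_h^\pm$, indexed by $h\in\mathcal H$ and the sign. We give $f_h^\pm$ the offset $V_\psi(h,\cdot)$.

**Theorem 1.** *Under (3), with probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}\varepsilon_{gen}(h)\le\mathcal R_n(12a\mathcal F,V_\psi)+5a^2\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The proof symmetrizes the left side of (5), and then removes the squares on the right side by contraction.

**Lemma 1.** *Let $\phi_1,\dots,\phi_n$ be $L$-Lipschitz on an interval $I$. For any nonempty set $\Theta$ and functions $u_i:\Theta\to I$ and $B:\Theta\to\mathbb R$,*

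$$\mathbb E_\sigma\sup_\theta\Big\{\sum_i\sigma_i\phi_i(u_i(\theta))-B(\theta)\Big\}\le\mathbb E_\sigma\sup_\theta\Big\{L\sum_i\sigma_iu_i(\theta)-B(\theta)\Big\}.$$

Both proofs are in the Appendix. Neither uses the structure of the network.

## 4. Dropout Variance and ReLU Mixtures

Passing from $\mathcal H$ to $\mathcal F$ costs little, because the added function is a ReLU network of infinite width.

**Lemma 2.** *For every network $h$ there is a Gaussian vector $\xi\in\mathbb R^d$ such that*

$$\sqrt{V_h(x)/2}=\sqrt\pi\;\mathbb E_\xi\,\rho_\xi(x)\quad\text{for all }x,\qquad\text{and}\qquad\mathbb E_\xi\|\xi\|_n^2\le3\bar V_h.$$

*Proof.* Take independent $g_j\sim\mathcal N(0,1)$ and $g_j'\sim\mathcal N(0,I_d)$, and set

$$\xi=\sum_{j=1}^p\big(g_jb_j+g_j'\circ b_j\big).$$

By (4), $\xi^Tx\sim\mathcal N(0,V_h(x))$. Its positive part has mean $\sqrt{V_h(x)/(2\pi)}$, which is the first claim. Next, $\mathbb E\xi_k^2=2\sum_jb_{jk}^2$ for each coordinate $k$, so

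$$\mathbb E_\xi\big[(\xi^Tx)^2+\|\xi\circ x\|_2^2\big]=V_h(x)+2\sum_j\|b_j\circ x\|_2^2\le3V_h(x).$$

Averaging over the sample gives the second claim. ∎

## 5. Generalization Error Bounds

Every member of $\mathcal F$ is now a signed mixture of ReLU units. Since $G$ is linear, it suffices to control one unit.

### 5.1. Bounding the Offset Complexity for $\mathcal F$

Fix the sample and define

$$Z\triangleq\sup_{\|\beta\|_n\le1}|G(\rho_\beta)|.$$

**Lemma 3.** *We have $|G(\rho_\beta)|\le Z\|\beta\|_n$ for all $\beta\in\mathbb R^d$, and $\mathbb E_\sigma Z^2\le2\kappa_n/n$.*

The proof, given in the Appendix, removes the ReLU by Lemma 1 and completes a square.

**Theorem 2.** *For every sample and every $c>0$,*

$$\hat{\mathcal R}_n(c\mathcal F,V_\psi)\le\frac{c^2}{2}\big(\sqrt p+\sqrt{3\pi}\big)^2\,\frac{\kappa_n}{n}.$$

*Proof.* Expand $h$ by (4) and $\sqrt{V_h/2}$ by Lemma 2. Applying Lemma 3 to each unit, and then Cauchy–Schwarz, gives

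$$G(f_h^\pm)\le Z\Big(\sum_{j=1}^p\|b_j\|_n+\sqrt\pi\,\mathbb E_\xi\|\xi\|_n\Big)\le Z\big(\sqrt p+\sqrt{3\pi}\big)\sqrt{\bar V_h}.\tag{6}$$

Since $st-t^2\le s^2/4$, it follows that

$$cG(f_h^\pm)-\bar V_h\le\frac{c^2}{4}\big(\sqrt p+\sqrt{3\pi}\big)^2Z^2$$

for every $h$ and both signs. Take the supremum, and use $\mathbb E_\sigma Z^2\le 2\kappa_n/n$. ∎

### 5.2. The Main Bound and Discussion

Insert Theorem 2, with $c=12a$, into Theorem 1. Since $72(\sqrt p+\sqrt{3\pi})^2\le1200p$ for $p\ge1$, we obtain the main result.

**Theorem 3.** *Under (3), for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$\varepsilon_{gen}(h)\le\frac{1200\,a^2p}{n}\,\mathbb E\operatorname{tr}\big((\bar S_n+\bar D_n)^\dagger\bar S_n\big)+5a^2\sqrt{\frac{\log(1/\delta)}{2n}}.$$

This implies (1), which is Theorem 8 of Mou et al. (2018). It also covers the case where $\bar S_n+\bar D_n$ is singular.

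**Adaptivity to the data:** The eigenvalues of $(\bar S_n+\bar D_n)^\dagger\bar S_n$ lie in $[0,1]$, so $\kappa_n\le\operatorname{rank}\bar S_n$. If the inputs are supported on a subspace of dimension $r$, the complexity term is therefore $O(rp/n)$ however large $d$ is. The corresponding term in Proposition 2 of Mou et al. is $O((rp+d)/n)$, which is uninformative once $d\ge n$.

**The two original complexities:** Their separate estimates can also be read off from (6). The part of (6) that concerns $h$ gives, for any $c_0>0$,

$$\hat{\mathcal R}_n(\mathcal H,c_0V_\psi)\le\frac{p\kappa_n}{2c_0n},$$

which is their Theorem 6. For the variance class, apply Lemma 1 to $t\mapsto t^2$ on $[0,a]$ and use the other part of (6):

$$\mathbb E_\sigma\sup_h\big\{G(V_h)-\tfrac12\bar V_h\big\}\le\mathbb E_\sigma\sup_h\Big\{2aZ\sqrt{6\pi\bar V_h}-\tfrac12\bar V_h\Big\}\le\frac{24\pi a^2\kappa_n}{n}.$$

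Their Theorem 7 bounds the same quantity by $O((p\kappa_n+d)/n)$. Thus neither $p$ nor $d$ is needed there.

## 6. Conclusion

For one hidden layer, a network and the standard deviation of its idealized dropout noise are both mixtures of ReLU units, and the same regularizer controls the weights of both. The fast-rate bound then reduces to a second-moment estimate for one unit, and the additive dependence on the input dimension disappears. Like the original theorem, the result concerns the idealized variance and one hidden layer. Theorem 1 holds at any depth, so an extension to deeper networks would require only a substitute for (6).

## References

Arora, R., Bartlett, P., Mianjy, P., and Srebro, N. Dropout: Explicit forms and capacity control. *arXiv:2003.03397*, 2020.

Bach, F. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18, 2017.

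Gao, W. and Zhou, Z.-H. Dropout Rademacher complexity of deep neural networks. *Science China Information Sciences*, 59(7):072104, 2016.

Hinton, G. E., Srivastava, N., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. R. Improving neural networks by preventing co-adaptation of feature detectors. *arXiv:1207.0580*, 2012.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

Maurer, A. A vector-contraction inequality for Rademacher complexities. *arXiv:1605.00251*, 2016.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

Mou, W., Zhou, Y., Gao, J., and Wang, L. Dropout training, data-dependent regularization, and generalization bounds. In *International Conference on Machine Learning*, PMLR 80, 2018.

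Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *arXiv:1503.00036*, 2015.

Vardi, G., Shamir, O., and Srebro, N. The sample complexity of one-hidden-layer neural networks. *arXiv:2202.06233*, 2022.

Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. In *Advances in Neural Information Processing Systems*, 2013.

Wager, S., Fithian, W., Wang, S., and Liang, P. Altitude training: Strong bounds for single-layer dropout. In *Advances in Neural Information Processing Systems*, 2014.

Wan, L., Zeiler, M., Zhang, S., LeCun, Y., and Fergus, R. Regularization of neural networks using DropConnect. In *International Conference on Machine Learning*, 2013.

## Appendix

### A. Proof of Lemma 1

We replace $\phi_i(u_i)$ by $Lu_i$ one index at a time. Condition on all signs except $\sigma_i$, and let $C(\theta)$ collect the other terms, including $-B(\theta)$. Twice the conditional expectation equals

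$$\sup_{\theta,\theta'}\big\{C(\theta)+C(\theta')+\phi_i(u_i(\theta))-\phi_i(u_i(\theta'))\big\}\le\sup_{\theta,\theta'}\big\{C(\theta)+C(\theta')+L|u_i(\theta)-u_i(\theta')|\big\}.$$

By symmetry in $\theta$ and $\theta'$, the absolute value can be dropped. The right side is then $2\mathbb E_{\sigma_i}\sup_\theta\{C(\theta)+L\sigma_iu_i(\theta)\}$. ∎

### B. Proof of Theorem 1

Let $\Phi=\sup_h\varepsilon_{gen}(h)$ and $m_h=\ell_h+\frac12V_h$, and let $z_1',\dots,z_n'$ be an independent copy of the sample. By (2) and Jensen's inequality,

$$\mathbb E\Phi\le\mathbb E\sup_h\frac1n\sum_{i=1}^n\Big[m_h(z_i')-m_h(z_i)-\tfrac12\big(V_h(x_i')+V_h(x_i)\big)\Big].$$

Exchanging $z_i$ and $z_i'$ preserves the joint law and the variance terms, and negates $m_h(z_i')-m_h(z_i)$. We may therefore multiply this difference by $\sigma_i$. Splitting the supremum between the two samples gives the first line of

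$$\begin{aligned}\mathbb E\Phi&\le\mathbb E\sup_h\big\{2G(m_h)-\bar V_h\big\}\\&\le\mathbb E\sup_{h,\pm}\big\{2G\big((f_h^\pm-y)^2\big)-\bar V_h\big\}\\&\le\mathbb E\sup_{h,\pm}\big\{12a\,G(f_h^\pm)-\bar V_h\big\}=\mathcal R_n(12a\mathcal F,V_\psi).\end{aligned}$$

The second line uses (5) and bounds an average of two numbers by their maximum. The third is Lemma 1, since $|f_h^\pm(x_i)|\le2a$ and $t\mapsto(t-y_i)^2$ is $6a$-Lipschitz on $[-2a,2a]$.

Finally, $0\le\ell_h+V_h\le5a^2$ by (3). Changing one example thus changes $\Phi$ by at most $5a^2/n$, and McDiarmid's inequality completes the proof. ∎

### C. Proof of Lemma 3

If $\|\beta\|_n=0$, then $\rho_\beta$ vanishes on the sample. Otherwise the first claim follows from $\rho_{t\beta}=t\rho_\beta$ for $t\ge0$. Optimizing over $t$ also gives

$$Z^2=\sup_\beta\big\{2|G(\rho_\beta)|-\|\beta\|_n^2\big\}\le\sum_{s=\pm1}\sup_\beta\big\{2sG(\rho_\beta)-\|\beta\|_n^2\big\},$$

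where the inequality holds because both suprema on the right are nonnegative (take $\beta=0$).

Put $A=\bar S_n+\bar D_n$ and $u=\frac1n\sum_i\sigma_ix_i$. The vector $u$ lies in the range of $\bar S_n$, and hence in that of $A$. Also $\mathbb E_\sigma uu^T=\bar S_n/n$. Applying Lemma 1 to the $1$-Lipschitz maps $t\mapsto s[t]_+$ and completing the square, we get

$$\mathbb E_\sigma Z^2\le2\,\mathbb E_\sigma\sup_\beta\big\{2\beta^Tu-\beta^TA\beta\big\}=2\,\mathbb E_\sigma\,u^TA^\dagger u=\frac2n\operatorname{tr}(A^\dagger\bar S_n)=\frac{2\kappa_n}{n}.\qquad∎$$
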